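\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Private Bayesian Persuasion with One Spin of a Wheel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider private Bayesian persuasion with two states of nature and agents who each decide, without externalities, whether to adopt a product. Babichenko and Barman proved that a sender whose utility is nonnegative, monotone and submodular can find in polynomial time a signaling policy that earns a $(1-1/e-\varepsilon)$ fraction of the optimal revenue.

We give a short, elementary proof of this theorem. Each agent gets an arc of a wheel, pointers are placed around the wheel greedily, and one spin determines the signals. The analysis consists of a union bound and an averaging step. The algorithm is deterministic, needs only value queries, lists the policy explicitly, and achieves $1-1/e$ with no $\varepsilon$. We also reprove the two companion results of Babichenko and Barman: the matching NP-hardness, which we derive from the hardness of gap 3-coloring and parallel repetition, and the exact algorithm for monotone anonymous utilities.
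\end{abstract}

\section{Introduction}

A marketer often knows more about her product than consumers do, and she can often address each consumer separately. Bayesian persuasion~\cite{kg} asks how she should use this advantage when she can commit in advance to a way of disclosing information. In the private version of the model~\cite{ab}, the product is either good or bad, the marketer (the \emph{sender}) sends a separate signal to each consumer (an \emph{agent}), and her utility $V$ depends on the set of agents who adopt. Submodular utilities are of special interest, since they arise when adopters go on to influence their neighbors in a network~\cite{kkt}.

When the product is good, the sender may as well recommend it to everybody. When it is bad, she can recommend it to agent $i$ with probability up to a threshold $a_i$ and still be obeyed. Her only real decision is how to correlate these false recommendations. The main theorem of Babichenko and Barman~\cite[Theorem 4.1]{bb} says that, for nonnegative monotone submodular $V$, she can do so within a factor $1-1/e-\varepsilon$ of the optimum in polynomial time. This paper asks how little is needed to prove it.

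The original proof sets aside the agents with small thresholds, rounds probabilities to a grid, bounds both losses, and then invokes the algorithm of~\cite{ccpv11} for submodular maximization over a matroid. The simplest later proof that we know is due to Dughmi and Xu~\cite[Theorem 5.1]{dx}, who also removed the $\varepsilon$. They make the false recommendations independently and quote the correlation gap theorem~\cite{ccpv07,adsy}, which says that independence preserves a $1-1/e$ fraction of the value. That theorem carries the difficulty. Its standard proofs grow a random set in continuous time, through Poisson clocks or the multilinear extension, and solve a differential inequality; see~\cite{cl} for a discussion of these and other proofs. Moreover, the independent policy has exponential support in general, so it can be sampled but not listed, whereas the algorithm of~\cite{bb} lists its policy.

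\medskip
\noindent
{\bf Our Results and Techniques:} Give each of the $n$ agents an arc of length $a_i/n$ on a wheel of circumference one, and put $n$ pointers around the wheel. When the product is bad, spin the wheel and recommend the product to the agents who land under a pointer. The thresholds are respected \emph{wherever the pointers are}. A randomly placed pointer closes, on average, at least a $1/n$ fraction of the gap to the optimum, and hence so does the best placed one. Thus $n$ pointers leave at most a $1/e$ fraction.

This proves the main theorem, for nonnegative monotone submodular $V$, with a deterministic algorithm that lists its policy and loses no $\varepsilon$ (Theorem~\ref{thm:main}). The proof uses no calculus, discretization or linear programming, and it quotes no earlier result. If a procedure for sampling the signals is enough, as in~\cite[Theorem 5.1]{dx}, then the pointers can be left at random and the proof ends after two displayed inequalities.

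The whole argument is contained in Lemma~\ref{lem:red} and Section~\ref{sec:proof}. The remainder of the paper treats the two companion results of~\cite{bb}. Theorem~\ref{thm:hard} shows that no constant factor above $1-1/e$ is achievable unless $\mathrm{P}=\mathrm{NP}$; the proof in~\cite{bb} is a sketch. Theorem~\ref{thm:anon} computes an optimal policy when $V$ is a nondecreasing function of the number of adopters.

\subsection{Additional Related Work}

The ingredients of our main proof are known. Lemma~\ref{lem:red} is due to Arieli and Babichenko~\cite{ab}, and we reprove it. Inequality~\eqref{eq:gap} is an averaged form of the basic inequality of Nemhauser, Wolsey and Fisher~\cite{nwf}, and it also underlies the correlation gap proof in~\cite{ccpv07}. The closest earlier calculation is that of Chakrabarty and Cote~\cite[Appendix A]{cc}. They round a linear program for cardinality-constrained submodular maximization by drawing elements with replacement, and for random pointers our recursion~\eqref{eq:step} is essentially theirs. A wheel with equally spaced pointers is known as systematic sampling~\cite{madow} or stochastic universal sampling~\cite{baker}. Buchbinder and Feldman~\cite{bf} derandomize submodular algorithms by maintaining an explicit distribution, which they keep small by linear programming.

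We add two observations. First, persuasion does not require independence across agents, so draws with replacement can serve as the policy itself. Second, all the draws can be read from a single spin. The method of conditional expectations then applies to the positions of the pointers, and the support stays small with no further work.

Our hardness proof uses Feige's covering gadget~\cite{feige}, applied to several neighbors of a common question as in~\cite{mosh,manu}. The use of color symmetry comes from~\cite{fhks,klmm}, and the passage to distributions through Jensen's inequality is suggested in the sketch in~\cite{bb}. Dughmi and Xu~\cite{dx} also study many states of nature, where they handle submodular utilities with an additive loss and anonymous utilities by the ellipsoid method. We consider two states only.

\section{Notations and Preliminaries}

We use the model and the standing assumptions of~\cite{bb}. The state is $\omega_1$ with probability $\gamma\in(0,1)$ and $\omega_0$ otherwise. Each agent $i\in[n]$ either adopts (action $1$) or does not (action $0$). Her utility $u_i$ depends only on the state and her own action, and it satisfies
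\[
g_i:=u_i(\omega_1,1)-u_i(\omega_1,0)>0,\qquad \ell_i:=u_i(\omega_0,0)-u_i(\omega_0,1)>0 .
\]
The sender receives $V(S)$ when $S$ is the set of adopters. The function $V$ is \emph{monotone}: $V(S)\le V(T)$ for $S\subseteq T$.

A \emph{policy} consists of a finite signal set for each agent and two distributions $F_0,F_1$ on signal profiles, one for each state. Every agent knows the policy, sees her own signal, and maximizes her posterior expected utility, adopting in case of a tie. The \emph{revenue} of the policy is the expected utility of the sender. To \emph{list} a policy is to output the supports of $F_0$ and $F_1$ together with their probabilities. All data are rational, and $V$ is accessed by value queries. Running times are measured in $n$ and the bit length of the data, including the values of $V$.

The \emph{persuasion level} of agent $i$ is
\[
a_i:=\min\left\{1,\ \frac{\gamma g_i}{(1-\gamma)\ell_i}\right\}.
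\]
Call a random set $R\subseteq[n]$ \emph{feasible} if $\Pr[i\in R]\le a_i$ for every $i$. The \emph{concave closure} of $V$ at $a$ is
\[
V^+(a):=\max\{\E\, V(R) : R \text{ is feasible}\}.
\]
The \emph{policy of $R$} has signals $0$ and $1$. It sends $1$ to every agent in state $\omega_1$, and exactly to the agents of $R$ in state $\omega_0$.

\begin{lemma}\label{lem:red}
The policy of a feasible $R$ has revenue $\gamma V([n])+(1-\gamma)\E\, V(R)$. The optimal revenue is $\gamma V([n])+(1-\gamma)V^+(a)$.
\end{lemma}

\begin{proof}
Write $F_b(\theta_i)$ for the probability that agent $i$ receives the signal $\theta_i$ in state $\omega_b$. By Bayes' rule, she adopts on a signal $\theta_i$ of positive probability if and only if
\begin{equation}\label{eq:adopt}
(1-\gamma)\,\ell_i\, F_0(\theta_i)\le \gamma\, g_i\, F_1(\theta_i).
\end{equation}
Under the policy of a feasible $R$, signal $1$ satisfies~\eqref{eq:adopt} and signal $0$ reveals $\omega_0$. So exactly the recipients of $1$ adopt, which gives the first claim.

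For an arbitrary policy, summing~\eqref{eq:adopt} over the signals on which $i$ adopts shows that she adopts with probability at most $a_i$ in state $\omega_0$. The set of adopters in that state is therefore feasible, and its expected value is at most $V^+(a)$. In state $\omega_1$ the sender gets at most $V([n])$. By the first claim, one policy attains both bounds.
\end{proof}

\section{Submodular Utilities}

Write $V(i\mid S):=V(S\cup\{i\})-V(S)$, which is nonnegative by monotonicity. The function $V$ is \emph{submodular} if $V(i\mid S)\ge V(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$.

\subsection{Approximation Algorithm}

\begin{theorem}\label{thm:main}
Suppose that $V$ is nonnegative, monotone and submodular. A deterministic polynomial-time algorithm lists a policy whose revenue is at least $1-(1-1/n)^n\ge 1-1/e$ times the optimal revenue.
\end{theorem}

\noindent
\emph{Proof outline.} By Lemma~\ref{lem:red}, and since $V([n])\ge0$, it suffices to list the distribution of a feasible $R$ with $\E\, V(R)\ge(1-(1-1/n)^n)\,V^+(a)$. We define $R$ by a wheel with greedily placed pointers, bound its value by comparing each pointer with a random one, and check that the greedy choice can be made efficiently.

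\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{The wheel.} Let $c_i:=(a_1+\dots+a_i)/n$ for $0\le i\le n$, so that $0=c_0\le\dots\le c_n\le1$. For a point $y$ of the circle $\mathbb{R}/\mathbb{Z}$, put $X(y):=\{i\}$ if $y\in[c_{i-1},c_i)$, and $X(y):=\emptyset$ if $y\in[c_n,1)$. Let the spin $z$ be uniform on the circle. Given pointers $s_1,\dots,s_t$ on the circle, define
\[
R_t:=X(z+s_1)\cup\dots\cup X(z+s_t),\qquad v_t:=\E\, V(R_t),
\]
with $R_0=\emptyset$. For $t=1,\dots,n$ in turn, the algorithm chooses $s_t$ to maximize $v_t$. It outputs $R_n$, which is feasible because the union bound gives $\Pr[i\in R_n]\le n\cdot a_i/n=a_i$.

\medskip
\noindent
\emph{The value.} For all sets $S$ and $T$, monotonicity and submodularity give $V(T)\le V(S\cup T)\le V(S)+\sum_{i\in T}V(i\mid S)$. Taking the expectation over a feasible random set $T$ that attains $V^+(a)$, we get
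\begin{equation}\label{eq:gap}
V^+(a)-V(S)\le\sum_{i=1}^n a_i\,V(i\mid S)\qquad\text{for every } S\subseteq[n].
\end{equation}
If $s_t$ were chosen uniformly at random, then $z+s_t$ would be uniform and independent of $R_{t-1}$. Given $R_{t-1}$, the new pointer would then select agent $i$ with probability $a_i/n$. The best $s_t$ does at least as well as a random one, so
\begin{equation}\label{eq:step}
v_t-v_{t-1}\ \ge\ \E\sum_{i=1}^n\frac{a_i}{n}\,V(i\mid R_{t-1})\ \ge\ \frac{V^+(a)-v_{t-1}}{n},
\end{equation}
where the second inequality is~\eqref{eq:gap}. Thus $V^+(a)-v_t\le(1-1/n)(V^+(a)-v_{t-1})$. Since $v_0\ge0$, it follows that $V^+(a)-v_n\le(1-1/n)^n\,V^+(a)$.

\medskip
\noindent
\emph{The running time.} As a function of $z$, the set $R_t$ is constant on each of the at most $t(n+1)$ arcs cut out by the points $c_i-s_j$ with $j\le t$. Given the pointers, we can therefore list the distribution of $R_t$ and compute $v_t$ exactly.

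By rotational symmetry we may take $s_1=0$. For $t\ge2$, as $s_t$ moves, the lengths of these arcs change linearly and the sets on them stay the same, until a moving cut $c_k-s_t$ meets a fixed cut $c_i-s_j$. So $v_t$ is a continuous, piecewise linear function of $s_t$, and it is maximized at one of the $O(n^3)$ points $s_j+c_k-c_i$ with $j<t$. We try them all. Every position considered is an integer combination of the $c_i$ modulo one, so it has polynomial bit length. \qed

\begin{remark}
If the pointers are independent and uniform, then~\eqref{eq:step} still holds, with expectations taken over the pointers as well. The resulting policy has the same guarantee and never queries $V$. In state $\omega_0$ it repeats the following step $n$ times: pick a uniformly random agent $i$, and add her to $R$ with probability $a_i$.
\end{remark}

\subsection{Hardness of Approximation}

A \emph{coverage function} is specified by a finite probability space and one event for each agent. Its value at $S$ is the probability of the union of the events of the agents in $S$. Such a function is nonnegative, monotone and submodular. The next theorem is the hardness result of~\cite{bb}.\footnote{Theorem 4.5 of~\cite{bb} is printed with the threshold $1-1/e-\varepsilon$. We state it with the intended sign.}

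\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$ it is {\rm NP}-hard to distinguish instances with optimal revenue $1$ from instances with optimal revenue at most $1-1/e+\varepsilon$, even when $V$ is an explicitly given coverage function. The same holds with $V^+(a)$ in place of the optimal revenue.
\end{theorem}

We use two standard results.
\begin{itemize}
\item \emph{Gap 3-coloring}~\cite{petrank}. For some $\eta>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic. Call the latter graphs \emph{far}.
\item \emph{Parallel repetition}~\cite{raz}. If a two-prover one-round game has value at most $1-\eta'$, where $\eta'>0$, then its $r$-fold parallel repetition has value at most $\rho^r$. Here $\rho<1$ depends only on $\eta'$ and the numbers of possible answers.
\end{itemize}

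\begin{proof}
We may assume that $\varepsilon<1$ is rational. Fix an integer $q\ge2$ with $(1-1/q)^q\ge1/e-\varepsilon/4$, and set $M:=4q/\varepsilon$ and $\delta:=\varepsilon/(4q^2M^2)$.

Given a graph, orient its edges arbitrarily and consider the following game. The first prover receives a uniformly random edge and returns one of its six proper colorings. The second receives a uniformly random endpoint of that edge and returns a color. They win if they agree on that endpoint. A strategy of the second prover is a coloring, so for a far graph the value is at most $1-\eta/2$. Repeat the game $r$ times in parallel, where the constant $r$ is large enough that far graphs have value at most $\delta$. Denote the two questions of the repeated game by $u$ and $w$, and the two answer sets by $A$ and $B$. Answers $\alpha\in A$ and $\beta\in B$ win when $\pi_{uw}(\alpha)=\beta$, where $\pi_{uw}$ reads off the colors of the chosen endpoints.

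\medskip
\noindent
\emph{The instance.} The agents are the pairs $(u,\alpha)$. Take $\gamma=\varepsilon/4$, and give every agent $\ell_i=1$ and $g_i=(1-\gamma)/(\gamma|A|)$, so that $a_i=1/|A|$. A random \emph{test} consists of a question $w$, questions $u_1,\dots,u_q$ drawn independently from the distribution of $u$ given $w$, and an independent uniformly random function $h\colon B\to[q]$. Agent $(u,\alpha)$ \emph{covers} the test if, for some $j$, we have $u=u_j$ and $h(\pi_{u_jw}(\alpha))=j$. Let $V(S)$ be the probability that some agent of $S$ covers the test. As $q$ and $r$ are constants, the agents and the tests can be listed in polynomial time.

\medskip
\noindent
\emph{Colorable graphs.} Take a proper coloring, and permute its colors uniformly and independently in each of the $r$ coordinates. This yields random strategies $\sigma,\tau$ for the two provers that always win, and each $\sigma(u)$ is uniform on $A$. Hence the set of all agents $(u,\sigma(u))$ is feasible. It covers every test, through the index $j=h(\tau(w))$. So both $V^+(a)$ and the optimal revenue equal $1$.

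\medskip
\noindent
\emph{Far graphs.} Let $R$ be feasible and independent of the test. Put
\[
L_u:=\{\alpha:(u,\alpha)\in R\},\qquad P_j:=\pi_{u_jw}(L_{u_j}),\qquad Z:=|P_1|+\dots+|P_q|.
\]
Feasibility gives $\E|L_u|\le1$ for every $u$, and so $\E Z\le q$. Let $C$ be the event that two of the sets $P_j$ intersect. The test is uncovered exactly when $h(\beta)\ne j$ for all $j$ and all $\beta\in P_j$. Outside $C$, this has probability $(1-1/q)^Z$ over the choice of $h$. By Jensen's inequality,
\begin{equation}\label{eq:sound}
1-\E\, V(R)\ \ge\ \E\,(1-1/q)^Z-\Pr[C]\ \ge\ (1-1/q)^q-\Pr[C].
\end{equation}

To bound $\Pr[C]$, fix an outcome of $R$ and indices $j\ne k$. Let the first prover answer $u$ with a uniform element of $L_u$. Let the second prover draw a fresh question $u'$ given $w$, and answer with the image under $\pi_{u'w}$ of a uniform element of $L_{u'}$. A prover whose list is empty answers arbitrarily. These provers win with probability at most $\delta$, since their strategies are mixtures of deterministic ones. The triple $(w,u,u')$ is distributed as $(w,u_j,u_k)$, and therefore
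\[
M^{-2}\,\Pr\bigl[P_j\cap P_k\ne\emptyset,\ |L_{u_j}|\le M,\ |L_{u_k}|\le M\bigr]\le\delta .
\]
Now average over $R$. By Markov's inequality, each $|L_{u_j}|$ exceeds $M$ with probability at most $1/M$. Hence $\Pr[C]\le q/M+q^2M^2\delta=\varepsilon/2$, and~\eqref{eq:sound} gives $V^+(a)\le1-1/e+3\varepsilon/4$. By Lemma~\ref{lem:red}, the optimal revenue is at most $\gamma+V^+(a)\le1-1/e+\varepsilon$.
\end{proof}

\section{Anonymous Utility}

Wheels with equally spaced pointers give the remaining result,~\cite[Theorem 3.1]{bb}. Submodularity is not assumed here.

\begin{theorem}\label{thm:anon}
If $V(S)=f(|S|)$ for a nondecreasing function $f$, then an optimal policy can be listed, and its revenue computed, in polynomial time.
\end{theorem}

\begin{proof}
Solve the following linear program, a standard disjunctive formulation~\cite{balas}, in variables $p_k$ and $x_{ik}$ for $0\le k\le n$ and $i\in[n]$:
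\begin{align*}
\max\ \sum_k p_kf(k)\quad\text{s.t.}\quad
&\sum_k p_k=1,\qquad 0\le x_{ik}\le p_k\quad\forall i,k,\\
&\sum_i x_{ik}=kp_k\quad\forall k,\qquad \sum_k x_{ik}\le a_i\quad\forall i.
\end{align*}
A feasible $R$ gives a solution of value $\E\, V(R)$, namely $p_k=\Pr[|R|=k]$ and $x_{ik}=\Pr[|R|=k,\ i\in R]$. So the optimum is at least $V^+(a)$.

Conversely, take an optimal solution and draw $k$ with probability $p_k$. If $k=0$, let $R=\emptyset$. Otherwise, give each agent $i$ a half-open arc of length $x_{ik}/(kp_k)\le1/k$. Laid end to end, these arcs fill the wheel. Spin it under $k$ equally spaced pointers, and let $R$ be the set of selected agents. No arc can hold two pointers, so, given $k$, we have $|R|=k$, and agent $i$ is selected with probability $x_{ik}/p_k$. Thus $R$ is feasible and $\E\, V(R)=\sum_kp_kf(k)\ge V^+(a)$. Each wheel can be listed as in Section~\ref{sec:proof}, and Lemma~\ref{lem:red} completes the proof.
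\end{proof}

\end{document}
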